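# Selection of Regression Models under Inequality Restrictions and Convex Penalties for Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression coefficients are often restricted by inequalities (signs, orderings, a bound on a norm) or shrunk by a convex penalty. For normal random predictors, Tian, Hurvich and Simonoff (2020) found the expected Kullback–Leibler (KL) optimism of least squares under true linear equality restrictions, and obtained the criterion RAICc. We show that their formula remains exact under arbitrary linear inequality restrictions, true or false. The number of restrictions is replaced by the rank of those that bind when the model is fitted to $n-2$ of the observations. With a suitable effective dimension, the formula holds for every convex restriction or penalty, including the lasso and ridge regression. This gives explicit, exactly unbiased estimators of the KL and squared test errors whenever the permitted coefficients span at most $n-3$ dimensions. In every dimension, we also obtain finite-sample confidence intervals for the realized test error, with no condition on sparsity, strong convexity or the conditioning of the predictors. All of these results come from one identity that describes how the distribution of a convex fit depends on the sample size.

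*Keywords:* Generalized cross-validation; Information criteria; Lasso; Optimism; RAICc; Random-X

## 1 Introduction

### 1.1 Model selection under convex restrictions

Let the response $y\in\mathbb R^n$ and the $n\times p$ design $X$ satisfy
$$
y=X\beta_0+\epsilon .
$$
The rows of $X$ are independent $N(0,\Sigma_0)$ vectors and, unless stated otherwise, $\epsilon\sim N(0,\sigma_0^2I_n)$ independently of $X$. The parameters $\beta_0$, $\sigma_0^2>0$ and $\Sigma_0\succ0$ are unknown. A candidate model is given by a nonrandom function $h$, and its fit is
$$
\hat\beta\in\arg\min_\beta\left\{\tfrac12\|y-X\beta\|^2+h(\beta)\right\},\qquad e=y-X\hat\beta,\qquad \mathrm{RSS}=\|e\|^2. \tag{1}
$$
A restriction $\beta\in\mathcal C$ corresponds to $h=0$ on $\mathcal C$ and $h=\infty$ elsewhere. Sets of the form $\{R\beta\le r\}$ cover equality restrictions, nonnegative or ordered slopes, and the constrained lasso. Finite choices of $h$ give ridge regression, the lasso, the elastic net and the group lasso.

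Candidates are compared by how well they predict $n$ new observations from the same distribution. Write
$$
v(\beta)=\sigma_0^2+(\beta-\beta_0)^T\Sigma_0(\beta-\beta_0).
$$
The squared test error is $\mathrm{ErrR}_{\rm SE}=nv(\hat\beta)$. The KL test error $\mathrm{ErrR}_{\rm KL}$ is the expectation, over the new data, of $-2$ times their joint normal log-likelihood at $\hat\beta$, $\hat\sigma^2=\mathrm{RSS}/n$ and $\hat\Sigma=X^TX/n$. Subtracting its training counterpart gives the optimism
$$
\mathrm{optR}_{\rm KL}=n^2\frac{v(\hat\beta)}{\mathrm{RSS}}+n\operatorname{Tr}(\hat\Sigma^{-1}\Sigma_0)-n(p+1). \tag{2}
$$
Only the first term depends on the candidate, and it is meaningful even when $p>n$.

### 1.2 Equality restrictions under random-X

Tian, Hurvich and Simonoff (2020), henceforth THS, treat $m$ independent equality restrictions $R\beta=r$ and assume that $R\beta_0=r$. Their Theorem 3 states that
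$$
E(\mathrm{optR}_{\rm KL})=n\frac{n(n-1)}{(n-k-2)(n-k-1)}+n\frac{np}{n-p-1}-n(p+1),\qquad k=p-m. \tag{3}
$$
The conditions $k\le n-3$ and $p\le n-2$ are needed for the expectation to be finite. The first term is the penalty of RAICc, the random-X counterpart of the AICc of Hurvich and Tsai (1989). Their Theorem 4 gives the squared error version, which leads to the criterion $\mathrm S_p$; see also Rosset and Tibshirani (2020).

For equality restrictions, the assumption $R\beta_0=r$ can be removed by absorbing the omitted signal into the normal error, as Breiman and Freedman (1983) and Leeb (2008) do for subsets. All of these calculations use Wishart distributions that arise because the fit is linear in $y$.

### 1.3 From equalities to inequalities and penalties

Under fixed-X, Stein's lemma handles nonlinear fits. The dimension of the active face is an unbiased estimator of the degrees of freedom under linear inequalities (Meyer and Woodroofe, 2000). There is a parallel result for the lasso (Zou, Hastie and Tibshirani, 2007; Tibshirani and Taylor, 2012).

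Under random-X, the published results for nonlinear fits that we know of are approximations. Generalized cross-validation (GCV) is consistent for the lasso test error when $p$ and $n$ grow proportionally (Bayati, Erdogdu and Montanari, 2013; Miolane and Montanari, 2021; Celentano, Montanari and Wei, 2023). Asymptotic formulas for the optimism are given by Patil, Du and Tibshirani (2024) and Luo and Zhu (2025).

The closest work is Bellec (2023), who estimates the test error under general convex penalties with relative error of order $n^{-1/2}$. He assumes that $p/n$ is bounded. For least squares he also requires a strongly convex penalty, or $p/n$ bounded below one, or a suitably tuned lasso with sparse $\beta_0$ and well-conditioned $\Sigma_0$. His results cover robust loss functions, which we do not consider, and more general errors than our deviation bounds do.

### 1.4 The contribution of this paper

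Our main result, Theorem 1, extends the exact formula (3) from true equality restrictions to all convex restrictions and penalties.

Section 2 defines an effective dimension $K$ and shows that the joint law of $(\hat\beta,\mathrm{RSS},K)$ depends on the sample size through one explicit factor. Section 3 compares sample sizes $n$ and $n-2$ to obtain exact versions of RAICc and $\mathrm S_p$. The latter does not need normal errors. Section 4 compares $n$ with other sample sizes to bound the realized test error, for all $p$ and with numerical constants. Section 5 concludes, and the proofs follow the references.

Two ideas come from elsewhere. Identities between different sample sizes are classical for random convex hulls (Efron, 1965; Buchta, 2005), and Campi and Garatti (2018) use identities of that kind to obtain confidence bounds in scenario optimization. Changing variables through the optimality conditions is a form of the Kac–Rice method (Azaïs and Wschebor, 2009). It was used for penalized regression by Zhou (2014) and Tian Harris et al. (2016).

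## 2 The effective dimension of a convex fit

### 2.1 Definition and examples

The following assumption replaces the requirement that the restrictions be true linear equalities. It does not involve the parameters.

**Assumption 1.** *The function $h:\mathbb R^p\to[0,\infty]$ is convex, lower semicontinuous and not identically infinite.*

Let $d$ be the dimension of the affine hull of $\{h<\infty\}$. For equality restrictions, $d=p-m$. By strict convexity of the squared norm, all minimizers in (1) have the same residual vector. Let $\mathcal E$ be the event that a minimizer exists and $e\ne0$.

If $d\le n-1$, then $P(\mathcal E)=1$. Indeed, almost surely $X$ is injective on the affine hull and $y$ lies outside its image. For the lasso and ridge regression, $P(\mathcal E)=1$ for every $p$, since $e=0$ would force $\hat\beta=0$ and $y=0$.

Define the proximal map
$$
\pi(t)=\arg\min_b\left\{\tfrac12\|t-b\|^2+h(b)\right\}.
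$$
It is 1-Lipschitz, it is the gradient of a convex function, and $s\in\partial h(b)$ if and only if $b=\pi(b+s)$ (Minty, 1962; Moreau, 1965). Hence, outside a Lebesgue null set, $\pi$ has a symmetric derivative $A(t)$ with $0\preceq A(t)\preceq I$ and rank at most $d$. Put
$$
\hat t=\hat\beta+X^Te,\qquad A=A(\hat t),\qquad N=X^TXA+I-A,\qquad H=XAN^{-1}X^T. \tag{4}
$$

**Lemma 1.** *Under Assumption 1, almost surely on $\mathcal E$, the minimizer $\hat\beta$ is unique, $\hat t$ avoids any prescribed null set, and $N$ is nonsingular. The matrix $H$ is symmetric, satisfies $0\preceq H\preceq I$, and has rank at most $d$.*

The matrix $H$ is the usual generalized hat matrix, obtained by differentiating the optimality conditions with respect to $y$. Our proofs use only its definition (4). We write $\mathrm{df}=\operatorname{Tr}H$.

Let the columns of $O=O(e)$ be an orthonormal basis of $e^\perp$, and let $\eta_1,\dots,\eta_{n-1}$ be the eigenvalues of $O^THO$. Given the data, define the *effective dimension* $K$ as a sum of independent Bernoulli$(\eta_i)$ variables. Thus $K\le\min(d,n-1)$. The criteria below average over these Bernoulli variables.

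**Linear inequalities.** Let $\mathcal C=\{R\beta\le r\}$. For almost every $t$, $A(t)$ is the orthogonal projection onto the direction space of the smallest face containing $\pi(t)$ (Tibshirani and Taylor, 2012). The vector $X^Te$ is orthogonal to this space. So $H$ is a projection of the same rank with $He=0$, and
$$
K=p-\hat m,
$$
where $\hat m$ is the rank of the rows of $R$ that bind at $\hat\beta$. For equality restrictions, $K=p-m$.

**The lasso.** For $h=\lambda\|\cdot\|_1$, the map $\pi$ is soft thresholding, and $H$ projects onto the span of the $k$ active columns. Let $\omega=\|He\|^2/\|e\|^2$. The nonzero eigenvalues of $O^THO$ are those of $H-Hee^TH/\|e\|^2$. Hence $K=k-1$ with probability $\omega$, and $K=k$ otherwise.

**Ridge regression.** For $h=\lambda\|\cdot\|^2/2$, formula (4) gives $H=X(X^TX+\lambda I)^{-1}X^T$.

### 2.2 Dependence on the sample size

Let $E_\ell$ denote expectation when (1) is fitted to $\ell$ observations. The function $h$ is the same for every $\ell$ and is not rescaled. We write $E(Y;B)$ for $E(Y\mathbf 1_B)$.

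**Lemma 2.** *Under Assumption 1, there is a measure $\mu$ on $\mathbb R^p\times(0,\infty)\times\{0,\dots,p\}$, not depending on the sample size, such that for every $\ell\ge1$ and every Borel $f\ge0$,*
$$
E_\ell\big[f(\hat\beta,\mathrm{RSS},K);\mathcal E\big]=\int f\,w_\ell\,d\mu,\qquad
w_\ell(\beta,q,k)=\binom{\ell-1}{k}\frac1{\Gamma(\ell/2)}\left(\frac{q}{2v(\beta)}\right)^{\ell/2}. \tag{5}
$$

The measure $\mu$ depends on $h$ and on the parameters, but it never has to be computed. The likelihood ratio between two sample sizes involves only $K$ and $v(\hat\beta)/\mathrm{RSS}$, and the latter is the quantity that appears in (2).

## 3 Information criteria for random-X

### 3.1 KL-based information criterion

Delete two observations, chosen without looking at the data, and refit. We mark the quantities from this reduced fit with a prime. On $\mathcal E'$ define
$$
c'=E\left[\frac1{(n-K'-2)(n-K'-1)}\,\Big|\,\text{data}\right]
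=\int_0^1(1-\theta)\prod_{i=1}^{n-3}\big\{\eta_i'+(1-\eta_i')\theta\big\}\,d\theta,
$$
and set $c'=0$ off $\mathcal E'$. The second equality holds because the product is the generating function of $n-3-K'$.

**Theorem 1.** *Let Assumption 1 hold and let $n\ge3$. For every $p$ and all parameter values,*
$$
E\left[\frac{v(\hat\beta)}{\mathrm{RSS}};\ \mathcal E,\ K\le n-3\right]=(n-1)E(c'). \tag{6}
$$
*If $d\le n-3$, the event on the left has probability one. If also $p\le n-2$, then*
$$
E(\mathrm{optR}_{\rm KL})=E\left[n\frac{n(n-1)}{(n-K'-2)(n-K'-1)}\right]+n\frac{np}{n-p-1}-n(p+1). \tag{7}
$$

For equality restrictions $K'=p-m$, so (7) contains Theorem 3 of THS over its whole range. The condition $d\le n-3$ cannot be weakened in general, since the expected optimism under equality restrictions is infinite beyond it.

We therefore define
$$
\mathrm{RAICc}(h)=n\log\left(\frac{\mathrm{RSS}}n\right)+n^2(n-1)c'.
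$$
Under the conditions of (7), this is exactly unbiased for $E(\mathrm{ErrR}_{\rm KL})$, apart from terms common to all candidates. Averaging $c'$ over several deleted pairs preserves unbiasedness.

For linear inequality restrictions, the criterion is
$$
\mathrm{RAICc}(R,r)=n\log\left(\frac{\mathrm{RSS}}n\right)+n\frac{n(n-1)}{(n-p+\hat m'-2)(n-p+\hat m'-1)},
$$
where $\hat m'$ is the rank of the restrictions that bind in the reduced fit. Exact unbiasedness thus costs one additional fit.

### 3.2 Squared error-based information criterion

The corresponding version of $\mathrm S_p$ is
$$
\mathrm S_p(h)=n(n-1)\,c'\,\mathrm{RSS}',
$$
taken to be zero off $\mathcal E'$. It uses only $n-2$ observations, yet it estimates the test error of the fit to all $n$.

**Theorem 2.** *Let Assumption 1 hold and let $n\ge3$.*

*(a) For every $p$ and all parameter values,*
$$
E[\mathrm S_p(h)]=E\big[\mathrm{ErrR}_{\rm SE};\ \mathcal E,\ K\le n-3\big].
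$$
*In particular, $\mathrm S_p(h)$ is unbiased for $E(\mathrm{ErrR}_{\rm SE})$ when $d\le n-3$.*

*(b) Let $d\le n-3$. Form the reduced data as $(UX,Uy)$, where $U$ consists of $n-2$ rows of an independent, uniformly distributed orthogonal matrix. Then $\mathrm S_p(h)$ is unbiased for every error vector $\epsilon$ that is independent of $X$, satisfies $E\|\epsilon\|^2=n\sigma_0^2$, and whose norm has a density.*

Part (b) allows errors that are skewed, dependent or of unequal variances.

For the lasso, let $k'$ be the number of active predictors in the reduced fit. Let $\mathrm{RSS}'_{\rm ols}$ be the residual sum of squares of ordinary least squares on those predictors, again using the reduced data. Since $(1-\omega')\mathrm{RSS}'=\mathrm{RSS}'_{\rm ols}$,
$$
\mathrm S_p(h)=\frac{n(n-1)}{n-k'-1}\left\{\frac{\mathrm{RSS}'_{\rm ols}}{n-k'-2}+\frac{\mathrm{RSS}'-\mathrm{RSS}'_{\rm ols}}{n-k'}\right\}.
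$$
The first term in braces is read as zero if $k'=n-2$. This estimator is exactly unbiased for every $\lambda$ when $p\le n-3$. For larger $p$, its bias comes only from samples in which the lasso retains at least $n-2$ predictors.

Convexity cannot simply be dropped. Suppose that $\beta$ is restricted to two points $b_1\ne b_2$ with $v(b_1)=v(b_2)$. The fit is locally constant, so the formula with $K'=0$ gives $n\min\{\mathrm{RSS}'(b_1),\mathrm{RSS}'(b_2)\}/(n-2)$. Its mean is strictly less than the test error $nv(b_1)$.

## 4 Performance of the criteria

Unbiasedness concerns an average over training samples. Lemma 2 also controls the test error of the fit actually obtained, with no refitting and no restriction on $d$. Put
$$
\nu=n-\mathrm{df},\qquad \mathrm{GCV}=\frac{n^2\,\mathrm{RSS}}{\nu^2},\qquad \Lambda=\left(\frac{n\,\mathrm{RSS}}{v(\hat\beta)}\right)^{1/2}.
$$
Then $\mathrm{GCV}/\mathrm{ErrR}_{\rm SE}=\Lambda^2/\nu^2$, and the first term of (2) is $n^3/\Lambda^2$. Bounds on $\Lambda$ therefore apply to both error measures.

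**Theorem 3.** *Under Assumption 1, for all $n$, $p$ and parameter values, and every integer $j\ge1$,*
$$
E\left[\left(\frac{\Lambda}{\nu+j}\right)^j;\mathcal E\right]\le1,\qquad
E\left[\left(\frac{(\nu-j)_+}{\Lambda}\right)^j;\mathcal E\right]\le1. \tag{8}
$$
*Hence, for $0<\alpha<1$, outside an event of probability at most $\alpha$ we have on $\mathcal E$*
$$
\left(\frac\alpha2\right)^{2/j}\frac{n^2\,\mathrm{RSS}}{(\nu+j)^2}\ \le\ \mathrm{ErrR}_{\rm SE}\ \le\ \left(\frac2\alpha\right)^{2/j}\frac{n^2\,\mathrm{RSS}}{(\nu-j)_+^2}. \tag{9}
$$
*Moreover, for any numbers $\nu_0$ and $a$ with $1\le a\le\nu_0/16$,*
$$
P\left(\mathcal E,\ \nu\ge\nu_0,\ \left|\log\frac{\mathrm{GCV}}{\mathrm{ErrR}_{\rm SE}}\right|>6\sqrt{\frac a{\nu_0}}\right)\le2\exp(-a). \tag{10}
$$

The endpoints of (9) are computed from the data alone. By (10), GCV is accurate for any convex fit whose observed residual degrees of freedom are large, however large $p$ is and even if $\nu/n\to0$. The order $\nu^{-1/2}$ cannot be improved: under equality restrictions, RSS is a multiple of a $\chi^2_\nu$ variable and is independent of $\hat\beta$.

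A union bound gives a guarantee for selection. From $M$ fixed candidates, retain those for which $\mathcal E$ holds and $\nu\ge\nu_0$, and choose the one with the smallest GCV. Suppose that $1\le a+\log M\le\nu_0/16$. With probability at least $1-2\exp(-a)$, the chosen test error is within a factor
$$
\exp\left\{12\sqrt{(a+\log M)/\nu_0}\right\}
$$
of the smallest among the retained candidates. Leeb (2008) proved a result of this type for subsets.

The rate in (10) persists for non-normal errors.

**Corollary 1.** *Let the errors be independent of $X$ and drawn independently from a fixed density with mean zero, variance $\sigma_0^2$ and finite fourth moment. Let $p,h,\beta_0,\Sigma_0,\nu_0$ and $a$ depend on $n$ in any way, subject to Assumption 1, $a\le\nu_0/16$ and $a\to\infty$. Then the probability in (10) tends to zero as $n\to\infty$.*

## 5 Conclusion and future work

The exact optimism formula behind RAICc depends on the convexity of the fitting problem rather than on its linearity. It holds for false restrictions, inequality restrictions and convex penalties, once the dimension is taken from a fit to $n-2$ observations. The same identity gives an exact version of $\mathrm S_p$ and confidence intervals for the test error in every dimension.

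Three limitations remain. The predictors are assumed normal throughout. The exact formulas concern a fixed $h$, so a tuning parameter chosen from the data is covered only through the union bound of Section 4. Finally, nonconvex searches such as best subset selection are excluded, because a stationary point need not be the minimizer. A correction for the other stationary points would be a natural next step.

# Supplemental Material

We use the area formula (Evans and Gariepy, 1992, Section 3.3). If $\Phi$ is a locally Lipschitz map between open subsets of Euclidean spaces of the same dimension, and $g\ge0$ is measurable, then
$$
\int g(\xi)\,|\det D\Phi(\xi)|\,d\xi=\int\sum_{\xi\in\Phi^{-1}(\zeta)}g(\xi)\,d\zeta. \tag{S.1}
$$
In particular, almost every fibre of $\Phi$ is at most countable. Also, $\Phi$ maps null sets, and the set where its Jacobian vanishes, to null sets.

## A Proof of Lemma 1

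*Parametrizing the data.* For $t\in\mathbb R^p$ and $e\in\mathbb R^n\setminus\{0\}$, write $s=t-\pi(t)$, $\rho=\|e\|$ and $u=e/\rho$. For $Z\in\mathbb R^{(n-1)\times p}$, define $\Phi(t,e,Z)=(X,y)$ by
$$
X=\frac{us^T}{\rho}+O(e)Z,\qquad y=X\pi(t)+e. \tag{S.2}
$$
Both $(t,e,Z)$ and $(X,y)$ have $n(p+1)$ coordinates.

Using Householder reflections, $O(e)$ can be chosen smoothly on each of two open sets that cover $\mathbb R^n\setminus\{0\}$. Split this space into two disjoint Borel pieces, one inside each open set. Over each piece, $\Phi$ is the restriction of a locally Lipschitz map. We apply (S.1) to the two pieces and add.

If $\Phi(t,e,Z)=(X,y)$, then
$$
X^T\{y-X\pi(t)\}=s\in\partial h(\pi(t)),
$$
so $\pi(t)$ is a minimizer with residual $e$. Conversely, a minimizer $\hat\beta$ with residual $e\neq0$ arises from exactly one point, namely $t=\hat\beta+X^Te$ and $Z=O(e)^TX$.

Thus $\mathcal E$ is the image of $\Phi$, and each nonempty fibre is in bijection with the set of minimizers. That set is convex, so it is a single point whenever it is countable. The data have a Lebesgue density, and almost sure uniqueness follows. Since $\Phi$ preserves null sets, $\hat t$ almost surely avoids any prescribed null set.

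*The Jacobian.* Fix a point at which $A=A(t)$ exists and satisfies the properties stated before (4). Introduce an auxiliary variable $b\in\mathbb R^p$ and the maps
$$
\Phi_1(t,e,Z,b)=\left(t,\ e,\ \frac{u(s+b)^T}{\rho}+O(e)Z\right),\qquad
\Phi_2(t,e,X)=\big(X,\ X\pi(t)+e,\ X^Te-s\big).
$$
The map $\Phi_1$ fixes $(t,e)$, and the matrix $[\,u\ \ O(e)\,]$ is orthogonal. Hence $|\det D\Phi_1|=\rho^{-p}$.

The map $\Phi_2$ fixes $X$. The derivative of its other two components with respect to $(e,t)$ is
$$
\begin{pmatrix}I_n&XA\\X^T&-(I-A)\end{pmatrix},
$$
so $|\det D\Phi_2|=|\det N|$.

The last component of $\Phi_2\circ\Phi_1$ equals $b$, and at $b=0$ the other components equal $\Phi$. Its derivative is therefore block triangular, and
$$
|\det D\Phi|=\rho^{-p}\,|\det N|. \tag{S.3}
$$
It follows that $N$ is nonsingular almost surely on $\mathcal E$.

*The hat matrix.* Put
$$
\tilde N=A^{1/2}X^TXA^{1/2}+I-A\succeq0.
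$$
The identity $\det(I+BC)=\det(I+CB)$ gives $\det N=\det\tilde N$. Also $A^{1/2}N=\tilde NA^{1/2}$, so
$$
H=XA^{1/2}\tilde N^{-1}A^{1/2}X^T. \tag{S.4}
$$
This matrix is symmetric and positive semidefinite, with rank at most $\operatorname{rank}A\le d$. Finally, $H\preceq I$ because $\tilde N\succeq A^{1/2}X^TXA^{1/2}$. ∎

## B Proof of Lemma 2

We write $n$ for the sample size and work in the coordinates (S.2). Let $z_1,\dots,z_{n-1}$ be the rows of $Z$, viewed as column vectors.

*The law of $K$ given the data.* Since $X^TX=ss^T/\rho^2+Z^TZ$, we have
$$
\tilde N=B+\sum_{i=1}^{n-1}\xi_i\xi_i^T,\qquad \xi_i=A^{1/2}z_i,\qquad B=I-A+\frac{A^{1/2}ss^TA^{1/2}}{\rho^2}\succeq0.
$$
The matrix $B$ depends only on $(t,\rho)$. By (S.4), $O^THO=ZA^{1/2}\tilde N^{-1}A^{1/2}Z^T$. Therefore, when $\det N>0$,
$$
E(\theta^K\mid X,y)=\det\{I-(1-\theta)O^THO\}=\frac{\det\big(B+\theta\sum_i\xi_i\xi_i^T\big)}{\det N}. \tag{S.5}
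$$

For $0\le k\le p$, define
$$
J_k(B;\xi_1,\dots,\xi_k)=\sum_{T\subseteq\{1,\dots,p\},\ |T|=p-k}\det\big[\xi_1,\dots,\xi_k,(B^{1/2})_T\big]^2,
$$
where $(B^{1/2})_T$ consists of the columns of $B^{1/2}$ indexed by $T$. By the Cauchy–Binet formula, the coefficient of $\theta^k$ in the numerator of (S.5) is $\sum_{|S|=k}J_k(B;\xi_S)$, with $S\subseteq\{1,\dots,n-1\}$. Combining this with (S.3) gives
$$
P(K=k\mid X,y)\,|\det D\Phi|=\rho^{-p}\sum_{|S|=k}J_k(B;\xi_S). \tag{S.6}
$$
The coefficients are nonnegative and sum to $\det N$. So the right side vanishes where $\det N=0$, and that set need not be removed from the integrals below.

*The density of the data.* Fix $\beta$. The pair $(x_i,\ y_i-x_i^T\beta)$ is nonsingular normal. Its last coordinate has variance $v(\beta)$. Given that this coordinate equals $e_i$, the vector $x_i$ is $N(e_i\gamma_\beta,V_\beta)$, where
$$
\gamma_\beta=\frac{\Sigma_0(\beta_0-\beta)}{v(\beta)},\qquad V_\beta=\Sigma_0-v(\beta)\gamma_\beta\gamma_\beta^T\succ0.
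$$
Let $\phi_\beta$ be the $N(0,V_\beta)$ density. The map $(X,y)\mapsto(X,y-X\beta)$ has unit Jacobian, so this factorization of the data density holds pointwise for every $\beta$.

Use it with $\beta=\pi(t)$ at the point (S.2). The product $\prod_i\phi_\beta(x_i-e_i\gamma_\beta)$ is unchanged when $X-e\gamma_\beta^T$ is multiplied on the left by the orthogonal matrix $[\,u\ \ O\,]^T$. The density at (S.2) is therefore
$$
\varphi_{n,v}(e)\ \phi_\beta\!\left(\frac s\rho-\rho\gamma_\beta\right)\prod_{i=1}^{n-1}\phi_\beta(z_i), \tag{S.7}
$$
where $\varphi_{n,v}$ is the $N(0,vI_n)$ density and $v=v(\beta)$.

*Integration.* Define
$$
\bar J_k(t,\rho)=\int J_k(B;A^{1/2}z_1,\dots,A^{1/2}z_k)\prod_{i=1}^k\phi_\beta(z_i)\,dz_i .
$$
This is finite and does not depend on $n$.

Apply (S.1) to the product of $f(\pi(t),\rho^2,k)$, the probability $P(K=k\mid X,y)$ and the density (S.7). By the proof of Lemma 1, almost every point of $\mathcal E$ has exactly one preimage. On integrating over $Z$, each of the $\binom{n-1}k$ terms in (S.6) contributes $\bar J_k(t,\rho)$.

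The remaining integrand depends on $e$ only through $\rho$. Integrating over the direction of $e$ replaces $\varphi_{n,v}(e)\,de$ by
$$
\frac{2}{\rho\,\Gamma(n/2)}\left(\frac{\rho^2}{2v}\right)^{n/2}\exp\left(-\frac{\rho^2}{2v}\right)d\rho .
$$
Summing over $k$, we obtain
$$
E_n\big[f(\hat\beta,\mathrm{RSS},K);\mathcal E\big]=\sum_{k=0}^p\int_{\mathbb R^p}\int_0^\infty (fw_n)\big(\pi(t),\rho^2,k\big)\,G_k(t,\rho)\,d\rho\,dt,
$$
where
$$
G_k(t,\rho)=2\rho^{-p-1}\exp\left(-\frac{\rho^2}{2v}\right)\phi_\beta\!\left(\frac s\rho-\rho\gamma_\beta\right)\bar J_k(t,\rho).
$$
The function $G_k$ does not depend on $n$. Take $\mu$ to be the image of the measures $G_k(t,\rho)\,d\rho\,dt$, $0\le k\le p$, under $(t,\rho,k)\mapsto(\pi(t),\rho^2,k)$. ∎

## C Proof of Theorem 1

For $k\le n-3$, formula (5) gives
$$
\frac{w_n}{w_{n-2}}=\frac{(n-1)(n-2)}{(n-k-1)(n-k-2)}\cdot\frac2{n-2}\cdot\frac q{2v}
=\frac{n-1}{(n-k-1)(n-k-2)}\cdot\frac qv .
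$$
For $k>n-3$, we have $w_{n-2}=0$. Applying Lemma 2 at sample sizes $n$ and $n-2$ gives, for every Borel $f\ge0$,
$$
E\left[f(\hat\beta,\mathrm{RSS},K)\frac{v(\hat\beta)}{\mathrm{RSS}};\ \mathcal E,\ K\le n-3\right]
=(n-1)\,E\left[\frac{f(\hat\beta',\mathrm{RSS}',K')}{(n-K'-1)(n-K'-2)};\ \mathcal E'\right]. \tag{S.8}
$$
Taking $f=1$ proves (6).

If $d\le n-3$, both $\mathcal E$ and $\mathcal E'$ have probability one, and $K\le d\le n-3$. If $p\le n-2$, the inverse Wishart mean gives
$$
E\operatorname{Tr}(\hat\Sigma^{-1}\Sigma_0)=\frac{np}{n-p-1}.
$$
Substitution in (2) proves (7).

For the unbiasedness of $\mathrm{RAICc}(h)$, we also check that $\log\mathrm{RSS}$ is integrable. For any fixed $b$ with $h(b)<\infty$, comparing objective values gives
$$
\mathrm{RSS}\le\|y-Xb\|^2+2h(b). \tag{S.9}
$$
In the other direction, RSS is at least the residual sum of squares over the affine hull of $\{h<\infty\}$. By joint normality, that is a positive multiple of a $\chi^2_{n-d}$ variable. ∎

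## D Proof of Theorem 2

Part (a) is (S.8) with $f=n\,\mathrm{RSS}$. Both sides are finite, by (S.9) applied to the reduced data.

For part (b), replace $(X,y)$ by $(QX,Qy)$, where $Q$ is an independent, uniformly distributed orthogonal matrix. This changes neither $\hat\beta$, nor $\|\epsilon\|$, nor the law of the reduced data. After the replacement, the design, the direction of the error and the norm of the error are independent. The design has its original law and the direction is uniform.

Hence the conditional law of the data given $\|\epsilon\|^2=\tau$ does not depend on the error distribution. For fixed $\beta_0$ and $\Sigma_0$, neither do the functions
$$
g_1(\tau)=\tau+nE\big[(\hat\beta-\beta_0)^T\Sigma_0(\hat\beta-\beta_0)\,\big|\,\|\epsilon\|^2=\tau\big],\qquad
g_2(\tau)=E\big[\mathrm S_p(h)\,\big|\,\|\epsilon\|^2=\tau\big],
$$
which are defined for almost every $\tau>0$.

Under normal errors of any variance $\sigma^2$, the pair $(UX,Uy)$ is distributed as a sample of size $n-2$. Part (a) then shows that, for every $\sigma>0$,
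$$
\int_0^\infty\{g_1(\tau)-g_2(\tau)\}\,\tau^{n/2-1}\exp\left(-\frac\tau{2\sigma^2}\right)d\tau=0,
$$
with absolute convergence. Uniqueness of the Laplace transform gives $g_1=g_2$ almost everywhere.

Now integrate against the actual density of $\|\epsilon\|^2$. The integral of $g_2$ is $E[\mathrm S_p(h)]$. The integral of $g_1$ is $nE[v(\hat\beta)]$, because $E\|\epsilon\|^2=n\sigma_0^2$. ∎

## E Proof of Theorem 3

Let $D=n-1-K$, and let $i$ be an integer with $n+i\ge1$. Since $w_n>0$ for $k\le n-1$, Lemma 2 gives
$$
E_n\left[\frac{w_{n+i}}{w_n};\mathcal E\right]=P_{n+i}(\mathcal E,\ K\le n-1)\le1 .
$$
By the duplication formula for the gamma function,
$$
\frac{w_{n+i}}{w_n}=\frac{2^{i/2}\,\Gamma\{(n+1+i)/2\}}{\Gamma\{(n+1)/2\}}\left(\frac{\mathrm{RSS}}{v(\hat\beta)}\right)^{i/2}\frac{D!}{(D+i)!},
$$
where the last factor is zero if $D+i<0$.

The first factor equals $E(\chi_{n+1}^i)$. Since $E\chi_n\le\sqrt n$,
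$$
E\chi_{n+1}=\frac n{E\chi_n}\ge n^{1/2},\qquad E\chi_{n+1}^{-1}=\frac1{E\chi_n}\ge n^{-1/2}.
$$
Jensen's inequality now gives $E(\chi_{n+1}^i)\ge n^{i/2}$ for both signs of $i$. Thus
$$
E\left[\Lambda^i\frac{D!}{(D+i)!};\mathcal E\right]\le1. \tag{S.10}
$$

Given the data, $D$ is a sum of independent Bernoulli variables with success probabilities $1-\eta_l$. With $u=e/\|e\|$, its conditional mean is
$$
\bar D=n-1-\operatorname{Tr}H+u^THu\in[\nu-1,\nu].
$$

Take $i=j$ in (S.10). We have $D!/(D+j)!\ge(D+j)^{-j}$. By Jensen's inequality, the conditional mean of the latter is at least $(\bar D+j)^{-j}\ge(\nu+j)^{-j}$. This proves the first inequality in (8).

The second is trivial for $j\ge n$, because $\nu\le n$. For $j\le n-1$, take $i=-j$. Then
$$
E\left[\frac{D!}{(D-j)!}\,\Big|\,X,y\right]=\sum_{l_1,\dots,l_j\ \text{distinct}}(1-\eta_{l_1})\cdots(1-\eta_{l_j}).
$$
Sum over one index at a time. At each step at most $j-1$ terms are excluded, and each is at most one. Each sum is therefore at least $(\bar D-j+1)_+\ge(\nu-j)_+$. This proves the second inequality in (8).

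By Markov's inequality, for any $a>0$, outside an event of probability at most $2\exp(-a)$ we have on $\mathcal E$
$$
\exp(-a/j)\,(\nu-j)_+\le\Lambda\le\exp(a/j)\,(\nu+j). \tag{S.11}
$$
Since $\mathrm{ErrR}_{\rm SE}=n^2\,\mathrm{RSS}/\Lambda^2$, the choice $a=\log(2/\alpha)$ gives (9).

For (10), put $\delta=\sqrt{a/\nu_0}\le1/4$ and $j=\lceil\sqrt{a\nu_0}\,\rceil$. Since $\sqrt{a\nu_0}\ge4$, we have $j\le\frac54\sqrt{a\nu_0}$. So $a/j\le\delta$, and $j/\nu\le5\delta/4\le5/16$ whenever $\nu\ge\nu_0$. Therefore
$$
\log(1+j/\nu)\le-\log(1-j/\nu)\le\frac{16}{11}\cdot\frac{5\delta}4<2\delta .
$$
By (S.11), $|\log(\Lambda/\nu)|\le3\delta$. The relation $\mathrm{GCV}/\mathrm{ErrR}_{\rm SE}=\Lambda^2/\nu^2$ completes the proof. ∎

## F Proof of Corollary 1

The event in (10) is unchanged by orthogonal transformations of the rows. As in the proof of Theorem 2, its conditional probability given
$$
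T_n=\frac{\|\epsilon\|^2-n\sigma_0^2}{\sqrt n}
$$
is a function $f_n(T_n)\in[0,1]$ that is the same for normal and non-normal errors of variance $\sigma_0^2$.

Prokhorov (1952) showed that standardized sums of independent copies of a variable with a density and finite variance converge to the normal law in total variation. Thus $T_n$ converges in total variation to $N(0,2\sigma_0^4)$ under normal errors, and to $N(0,\operatorname{Var}\epsilon_1^2)$ under the given errors.

By (10), the integral of $f_n$ against the first limit tends to zero. The second limit is absolutely continuous with respect to the first, and $0\le f_n\le1$. Hence the integral of $f_n$ against the second limit also tends to zero. Convergence in total variation now gives the result. ∎
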